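# Finite-dimensional 2-regular constraints: the local topology of the feasible set does not depend on curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an inclusion $F(x)\in Q$ in finite dimensions, where $Q$ is an arbitrary closed convex set, and $F$ is of class $C^1$ and twice differentiable at the reference point. If $F$ is 2-regular with respect to $Q$ in the sense of Arutyunov, Avakov and Izmailov, then the feasible set is locally homeomorphic to an explicit cone, built from the first two derivatives of $F$ and the radial cone of $Q$. Thus the curvature of $Q$, which affects the tangent directions, has no effect on the topology. Conversely, if 2-regularity fails, one can perturb $F$ within the same smoothness class and shrink $Q$, keeping these data, so that the reference point has no connected neighborhood in the feasible set.

**Keywords** Abstract constraints · Abnormal point · 2-regularity · Radial cone · Conic structure

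**Mathematics Subject Classification** 90C30 · 49J53 · 58K40

## 1 Introduction

Let $X$ and $Y$ be finite-dimensional Euclidean spaces, let $Q\subset Y$ be closed and convex, and let $F:X\to Y$. We study the feasible set
$$D=\{x\in X\mid F(x)\in Q\}$$
near one of its points. After translations, this point is $0$, and $F(0)=0\in Q$. Throughout, $F$ is continuously differentiable near $0$, and $F'$ is differentiable at $0$. With $A=F'(0)$ and $B=F''(0)$, we have
$$F'(x)=A+B[x]+o(\|x\|),\qquad F(x)=Ax+\tfrac12B[x,x]+o(\|x\|^2).\tag{1}$$
Let $R=\operatorname{cone}Q$ be the radial cone to $Q$ at $0$. It need not be closed.

Robinson's constraint qualification (CQ) reads $\operatorname{im}A-R=Y$. To handle points where it fails, Arutyunov, Avakov and Izmailov [1, Definition 1 and Proposition 1] call $F$ *2-regular in a direction $h$* if
$$\operatorname{im}A+B[h,A^{-1}(R)]-R=Y.\tag{2}$$
They also introduce the cone
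$$H_2=\{h\in X\mid \exists\,t_k\downarrow0,\ h_k\to h:\ \operatorname{dist}(t_kAh_k+\tfrac12t_k^2B[h,h],Q)=o(t_k^2)\},\tag{3}$$
and call $F$ *2-regular at $0$ with respect to $Q$* if (2) holds for all $h\in H_2\setminus\{0\}$. By (1), the contingent cone $T_D(0)$ always lies in $H_2$. The two cones coincide when $F$ is 2-regular and $F''$ is Lipschitz near $0$ [1, Corollary 1].

The two ingredients of this definition use different information about $Q$. The cone $H_2$ depends on how fast $Q$ bends, and for a general convex set this rate may be infinite or may oscillate from scale to scale. Condition (2) sees only $R$, which is the same for $\{y_2\ge y_1^2\}$ and for $\{y_2\ge|y_1|^{3/2}\}$. We ask what this mixed assumption says about $D$ itself: *how much of the curvature of $Q$ is reflected in the local topology of $D$?*

The answer is that none of it is. Under 2-regularity, $D$ is locally homeomorphic to a cone written explicitly in terms of $A$, $B$ and $R$ (Theorem 1). This cone need not be homeomorphic to $H_2$, but the two have the same homotopy type once the vertex is removed (Theorem 2). Moreover, 2-regularity is exactly the condition under which this conic structure survives all higher-order perturbations of $F$ in our smoothness class, combined with all convex shrinkings of $Q$ that preserve $R$ (Theorem 3).

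The closest earlier results concern $Q=\{0\}$. In that case, the local equivalence of the zero set with its tangent cone goes back to Magnus [10] and Szulkin [13]; see also [4]. Conditions for a jet to determine a zero set were found by Kuo [8] and by Bochnak and Łojasiewicz [3]. For finitely many equalities and inequalities, Guddat, Jongen and Rückmann [6] characterized topological stability of compact feasible sets by the Mangasarian–Fromovitz CQ, and Hamada, Hayano and Teramoto [7] classified degenerate germs of small codimension. For general convex $Q$ under Robinson's CQ, see [9].

Regularity notions for degenerate inclusions that are more general than (2) were developed by Gfrerer [5] and by Benko and Mehlitz [2], with a view to distance estimates and optimality conditions. Example 2 shows that the distance estimate of [1] alone yields neither a conic structure nor independence of curvature. We know of no earlier result of either kind for general convex $Q$ without Robinson's CQ.

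Several of our tools are borrowed. The equality part of the constraints is treated by blowing up, as in [4]. Homeomorphisms are produced by vector fields, as in [6, 8], and our field consists of Newton steps for inclusions in the spirit of [11]. The convex combination in Lemma 4 adapts a device from [1, Lemma 3]. Perturbing $F$ along a sequence of points is an idea from [3].

Section 2 defines the model cones, and Section 3 collects three lemmas. Sections 4–6 contain the three theorems, and Section 7 gives examples.

We write $\operatorname{ri}$ for relative interior, $K^\circ$ for the polar of a cone $K$, $S$ for the unit sphere of $X$, and $T_u\Sigma$ for the tangent space to a manifold $\Sigma$. "Smooth" means $C^\infty$. The calculus of relative interiors [12, Section 6] is used freely.

## 2 Model cones

Set
$$E=\operatorname{span}R,\qquad C=\operatorname{cl}A^{-1}(R),\qquad K=\operatorname{cl}(R+\operatorname{im}A),\qquad d(u)=\operatorname{dist}(u,C).$$
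Then $E$ is the affine hull of $Q$, $\operatorname{ri}C\subset A^{-1}(R)$, and $\operatorname{ri}K=\operatorname{ri}R+\operatorname{im}A$. The function $d$ is convex, positively homogeneous, and $C^1$ outside $C$.

**Definition 1** For $\varepsilon\ge0$, the *model cone* is
$$H^\varepsilon=\{h\in X\mid Ah\in E,\ B[h,h]\in K,\ d(h)\le\varepsilon\|h\|\}.$$

In particular, $H^0=\{h\in C\mid B[h,h]\in K\}$. These cones depend only on $(A,B,R)$.

**Lemma 1** *The cone $H_2$ is closed, and the following assertions hold.*

(a) *$H^0\subset H_2\subset\{h\mid Ah\in\operatorname{cl}R,\ B[h,h]\in K\}$.*

(b) *If $h\in H_2$, $\theta\in[0,1)$, $\tilde h-\theta h\in C$ and $B[\tilde h,\tilde h]-\theta B[h,h]\in K$, then $\tilde h\in H_2$.*

(c) *If $K$ is a subspace, then $H_2=H^0$.*

*Proof* Let $\mathcal Q$ be the set of limits of pairs $(u_k,w_k)$ such that $t_kAu_k+t_k^2w_k\in Q$ for some $t_k\downarrow0$. As an outer limit of sets, $\mathcal Q$ is closed. Moreover, $h\in H_2$ if and only if $(h,\frac12B[h,h])\in\mathcal Q$, so $H_2$ is closed. The second inclusion in (a) holds because $Au_k+t_kw_k\in R$ and $w_k\in R+\operatorname{im}A$.

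Let $\xi\in A^{-1}(R)$, $y\in R$ and $z\in X$. For large $k$,
$$t_kA(\theta u_k+\xi-t_kz)+t_k^2(\theta w_k+y+Az)=\theta(t_kAu_k+t_k^2w_k)+(t_kA\xi+t_k^2y)$$
belongs to $\theta Q+(1-\theta)Q=Q$. Taking closures, we get $\theta\mathcal Q+C\times K\subset\mathcal Q$. This gives (b), and the case $h=0$ gives the first inclusion in (a).

If $K$ is a subspace, then $0\in\operatorname{ri}R+\operatorname{im}A$. Hence $C=A^{-1}(\operatorname{cl}R)$ by [12, Theorem 6.7], and (c) follows from (a). □

When $K$ is not a subspace, $0\notin\operatorname{ri}K$. In this case we fix $l\in Y$ such that
$$\langle l,y\rangle>0\quad\forall\,y\in\operatorname{ri}K.\tag{4}$$

Let $\Omega$ be the set of $h$ satisfying (2). It is invariant under positive scaling. Put $L=\operatorname{span}C$, and define
$$J_h:L\times X\times E\to Y,\qquad J_h(\xi,z,w)=B[h,\xi]+Az-w.$$
The set $W=\operatorname{ri}C\times X\times\operatorname{ri}R$ is open in $L\times X\times E$. A vector $\xi$ is the first component of a solution $p\in W$ of $J_hp=y$ exactly when
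$$\xi\in\operatorname{ri}C,\qquad B[h,\xi]-y\in\operatorname{ri}K.\tag{5}$$

**Lemma 2** *The set $\Omega$ is open, and $h\in\Omega$ if and only if $J_h(W)=Y$. Let $h\in\Omega$, $p\in W$ and $y=J_hp$. Then for $(J,\tilde y)$ near $(J_h,y)$, the equation $J\tilde p=\tilde y$ has a solution in $W$ that depends smoothly on $(J,\tilde y)$ and equals $p$ at $(J_h,y)$.*

*Proof* Condition (2) says that $J_h$ maps $A^{-1}(R)\times X\times R$ onto $Y$. The relative interior of this convex set is $W$, and linear maps commute with $\operatorname{ri}$. This proves the equivalence. For the last assertion, take $\tilde p=p+J^*(JJ^*)^{-1}(\tilde y-Jp)$. Applying it with $y$ running over a basis of $Y$ and its negative shows that $\Omega$ is open. □

## 3 Auxiliary results

For $h\in\Omega$, define
$$\Xi(h)=\{\xi\in\operatorname{ri}C\mid B[h,\xi]-\tfrac12B[h,h]\in\operatorname{ri}K\}.$$
By (5) and Lemma 2, the multifunction $\Xi$ has nonempty values and is lower semicontinuous on $\Omega$.

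**Lemma 3** *Suppose that $H^0\setminus\{0\}\subset\Omega$. Then there is $\varepsilon_0=\varepsilon_0(A,B,R)>0$ such that every $h\in H^{\varepsilon_0}\cap S$ belongs to $\Omega$ and admits $\xi^\pm\in\Xi(h)$ with*
$$\langle\xi^-,h\rangle<1<\langle\xi^+,h\rangle.$$

*Proof* Let $h\in H^0\cap S$. Solve (5) with $y=0$, and scale the solution so that $\|\xi\|<1/2$. Then $\xi^-=\frac12h+\xi$ and $\xi^+=\frac32h+\xi$ have the required properties. By lower semicontinuity, such vectors exist for all $h$ in a neighborhood of $H^0\cap S$ in $S$. The compact sets $H^\varepsilon\cap S$ decrease to $H^0\cap S$ as $\varepsilon\downarrow0$, so they eventually lie in this neighborhood. □

The next lemma explains why curvature will play no role. From any point near a 2-regular ray, feasible or not, there is a Newton step that lands close to $C$.

**Lemma 4** *Let $h\in\Omega$, $\xi\in\Xi(h)$, $t_k\downarrow0$ and $x_k/t_k\to h$. Then there are $v_k\to\xi-h$ such that, for all large $k$,*
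$$F(x_k)+t_kF'(x_k)v_k\in\operatorname{ri}Q.$$

*Proof* Choose $(\xi,z,w)\in W$ with $J_h(\xi,z,w)=\frac12B[h,h]$. Consider the linear equation
$$\frac{F'(x_k)-A}{t_k}\,\xi_k+F'(x_k)z_k-w_k=\frac{F'(x_k)x_k-F(x_k)}{t_k^2}.$$
By (1), its operator tends to $J_h$ and its right-hand side to $\frac12B[h,h]$. By Lemma 2, it has solutions in $W$ converging to $(\xi,z,w)$. For $v_k=\xi_k-x_k/t_k+t_kz_k$, we obtain
$$F(x_k)+t_kF'(x_k)v_k=t_kA\xi_k+t_k^2w_k.$$
The points $\xi$ and $w$ have relative neighborhoods that are polytopes contained in $A^{-1}(R)$ and $R$, respectively. Hence there is $\delta>0$ such that $\delta A\xi_k\in Q$ and $\delta w_k\in\operatorname{ri}Q$ for large $k$. Then $t_kA\xi_k+t_k^2w_k$ is a convex combination of $0$, $\delta A\xi_k$ and $\delta w_k$, with positive weight on the last point. □

We next straighten the equality constraint $F(x)\in E$. Set
$$\Sigma=\{h\in\Omega\setminus\{0\}\mid Ah\in E,\ B[h,h]\in\operatorname{span}K\}.$$

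**Lemma 5** *The set $\Sigma$ is a smooth submanifold of $X$. Let $Z\subset\Sigma\cap S$ be compact. There exist an open neighborhood $O$ of $Z$ in $\Sigma\cap S$, a number $r>0$, and a $C^1$ embedding*
$$\Theta:M=\{th\mid h\in O,\ 0<t<r\}\to F^{-1}(E)$$
*with the following properties, which persist when $O$ and $r$ are decreased.*

(a) *$\Theta(u)=u+o(\|u\|)$.*

(b) *$\Theta(M)$ contains every nonzero $x\in F^{-1}(E)$ for which $\|x\|$ and $\operatorname{dist}(x/\|x\|,Z)$ are small enough.*

(c) *Let $u_k\in M$, $u_k\to0$, $u_k/\|u_k\|\to h\in Z$, $v_k\to v$ and $F'(\Theta(u_k))v_k\in E$. Then $v_k=\Theta'(u_k)\hat v_k$ with $\hat v_k\in T_{u_k}\Sigma$ and $\hat v_k\to v$.*

*Proof* Let $\pi_1$ and $\pi_2$ be the orthogonal projectors onto $(E+\operatorname{im}A)\cap E^\perp$ and $(E+\operatorname{im}A)^\perp$. Define maps with values in $E^\perp$ by
$$G_t(h)=t^{-1}\pi_1F(th)+t^{-2}\pi_2F(th),\qquad G_0(h)=\pi_1Ah+\tfrac12\pi_2B[h,h].$$
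By (1), $G_t\to G_0$ in $C^1$ on bounded sets as $t\downarrow0$. The equation $G_t(h)=0$ means $F(th)\in E$, and $\Sigma$ is the zero set of $G_0$ in $\Omega\setminus\{0\}$.

The operator $\pi_1A$ maps onto $\operatorname{im}\pi_1$ and vanishes on $L$. For $h\in\Omega$, surjectivity of $J_h$ gives $\pi_2B[h,L]=\operatorname{im}\pi_2$. Thus $G_0'(h)$ is onto, and $\Sigma$ is a manifold.

Take $O$ relatively compact in $\Sigma\cap S$. For small $\delta$, the points $u+\nu$ with $u/\|u\|\in O$, $\nu\perp T_u\Sigma$ and $\|\nu\|<\delta\|u\|$ form a conic tubular neighborhood. Its projection $P(u+\nu)=u$ is smooth and positively homogeneous, and $P'(h)$ is the orthogonal projector onto $T_h\Sigma$ for $h\in O$.

The restriction of $G_0'(h)$ to $(T_h\Sigma)^\perp$ is invertible. Apply the implicit function theorem uniformly in $h\in\operatorname{cl}O$, taking first $\delta$ and then $r$ small. For $0<t<r$, the equation $G_t(h+\nu)=0$ has exactly one normal solution with $\|\nu\|<\delta$. This solution is nondegenerate and tends to $0$ uniformly as $t\downarrow0$. Hence $P$ maps $F^{-1}(E)\cap P^{-1}(M)$ onto $M$ as a $C^1$ diffeomorphism. Its inverse $\Theta$ satisfies (a) and (b).

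In (c), $v_k$ is tangent to $\Theta(M)$, and passing to the limit gives $G_0'(h)v=0$. Therefore $\hat v_k=P'(\Theta(u_k))v_k\to P'(h)v=v$. □

## 4 Local structure of the feasible set

**Theorem 1** *Let $F$ be 2-regular at $0$ with respect to $Q$, and let $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ from Lemma 3. Then there is a homeomorphism $\Phi$ of a neighborhood of $0$ in $D$ onto a neighborhood of $0$ in $H^\varepsilon$ such that, for some $c_0\ge1$,*
$$c_0^{-1}\|x\|\le\|\Phi(x)\|\le c_0\|x\|.$$

*Proof* By Lemmas 1 and 3, $Z=(H_2\cup H^\varepsilon)\cap S$ is a compact subset of $\Sigma$. If it is empty, $0$ is isolated in both $D$ and $H^\varepsilon$. Otherwise, apply Lemma 5 and set
$$\hat F=F\circ\Theta,\qquad\rho(u)=d(u)/\|u\|,$$
$$M_1=\{u\in M\mid\hat F(u)\in Q\},\qquad M_2=\{u\in M\mid B[u,u]\in K,\ \rho(u)\le\varepsilon\}.$$
Both sets are closed in $M$. Near $0$, the set $M_2$ coincides with $H^\varepsilon\setminus\{0\}$. Since $T_D(0)\subset H_2$, the set $\Theta(M_1)$ coincides with $D\setminus\{0\}$ near $0$. It therefore suffices to compare $M_1$ with $M_2$.

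*Step 1. A vector field.* If $K$ is not a subspace, put
$$\psi(u)=\langle l,B[u,u]\rangle/d(u)^2,\qquad u\notin C.$$
This function is homogeneous of degree zero. For $h\in Z\setminus C$ and $\xi\in\Xi(h)$, relation (4) and convexity of $d$ give
$$2\langle l,B[h,\xi-h]\rangle>-\langle l,B[h,h]\rangle,\qquad d'(h)(\xi-h)\le-d(h).$$
Since $\langle l,B[h,h]\rangle\ge0$, it follows that
$$\psi'(h)(\xi-h)>\psi(h)\ge0.\tag{6}$$

We claim that, after decreasing $O$ and $r$, there are constants $c,\gamma>0$ and a smooth tangent vector field $V$ on $M$ such that
$$\hat F(u)+\hat F'(u)V(u)\in\operatorname{ri}Q,\tag{7}$$
$$B[u,u]+2B[u,V(u)]\in\operatorname{ri}K,\tag{8}$$
$$d(u+V(u))<\varepsilon\|u\|,\qquad\|V(u)\|<c\|u\|,\tag{9}$$
$$\psi'(u)V(u)>\gamma\quad\text{if }\rho(u)\ge\varepsilon,\tag{10}$$
$$\langle V(u),u\rangle=0\quad\text{if }\rho(u)\le\varepsilon.\tag{11}$$
Condition (10) is omitted when $K$ is a subspace. For any tangent vector, the left-hand sides of (7) and (8) lie in $E$ and $\operatorname{span}K$, respectively. Thus (7)–(10) define an open subset of the tangent bundle. All five conditions are convex in $V(u)$.

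Fix $h\in Z$ and $\xi\in\Xi(h)$. Consider any sequence $u_k=t_kh_k\in M$ with $t_k\downarrow0$, $h_k\in O$ and $h_k\to h$. Lemma 4, applied to $x_k=\Theta(u_k)$, and Lemma 5(c) give tangent vectors $\hat v_k\to\xi-h$ such that $t_k\hat v_k$ satisfies (7) for large $k$. We also have
$$B[h_k,h_k]+2B[h_k,\hat v_k]\to2B[h,\xi]-B[h,h]\in\operatorname{ri}K,\qquad h_k+\hat v_k\to\xi\in C.$$
Together with (6), this gives (8)–(10) for large $k$, with constants depending only on $(h,\xi)$. If $d(h)\le\varepsilon$, then $h\in H^\varepsilon$, and we may use both vectors $\xi^\pm$ of Lemma 3. They yield opposite signs of $\langle\hat v_k,h_k\rangle$ for large $k$.

The sequence was arbitrary and $Z$ is compact. So we can decrease $O$ and $r$, and choose common constants, such that (7)–(10) are solvable at every $u\in M$. Moreover, whenever $\rho(u)\le\varepsilon$, there are two solutions $V^\pm$ with $\pm\langle V^\pm,u\rangle>0$.

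Extend these solutions to smooth local fields. Near a point with $\rho\le\varepsilon$, take the convex combination of $V^+$ and $V^-$ that is orthogonal to $u$; its coefficients are smooth. Near any other point, (11) is void. A partition of unity now proves the claim.

*Step 2. Its flow.* Every limit direction of $M_1$ at $0$ belongs to $H_2$. Decreasing $r$, we may therefore assume that the directions of all points of $M_1\cup M_2$ lie in a compact subset of $O$. If $K$ is a subspace, Lemma 1(c) allows us to assume also that $\rho\le\varepsilon$ on $M_1\cup M_2$.

Let $\phi_s$ be the local flow of $V$. Along a trajectory $u(\cdot)$, integrating the derivative of $e^s\hat F(u(s))$ gives, for $a<b$,
$$\hat F(u(b))=e^{a-b}\hat F(u(a))+(1-e^{a-b})q,\tag{12}$$
where $q$ lies in the convex hull of the values of the left-hand side of (7) on the arc. The same formula holds for $B[u,u]$, with (8) in place of (7). At points where $\rho=\varepsilon$, relations (9) and (11) give
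$$\frac{d\rho}{ds}\le\frac{d(u+V(u))-d(u)}{\|u\|}<0.$$
Consequently, the set $\{\rho\le\varepsilon\}$ is forward invariant, and wherever the flow is defined,
$$\phi_s(M_i)\subset\operatorname{int}_MM_i,\qquad s>0,\ i=1,2.\tag{13}$$

On an arc contained in $M_1\cup M_2$, the times at which $\rho>\varepsilon$ form an initial interval. This interval is empty if $K$ is a subspace. Otherwise, (10) and the bound $|\psi|\le\|l\|\|B\|/\varepsilon^2$ show that its length is at most a fixed number $\tau$. Outside it, $\|u\|$ is constant by (11). By (9), the norms of any two points of the arc thus differ by a factor of at most $\kappa=e^{c\tau}$.

It follows that for $u\in M_1\cup M_2$ with $\|u\|<r/\kappa$, the part of its trajectory lying in $M_1\cup M_2$ stays in a compact subset of $M$. In particular, the trajectory exists for all $s\ge0$.

We also have the following property:

(∗) For each compact $N\subset M_1\cup M_2$, every arc in $N$ of sufficiently long duration ends in $M_1\cap M_2$.

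Indeed, for such arcs, $q$ in (12) ranges over a compact subset of $\operatorname{ri}Q$, while $\hat F(u(a))$ is bounded in $E$. So $\hat F(u(b))\in Q$ when $b-a$ is large. The same argument gives $B[u(b),u(b)]\in K$, and $\rho(u(b))\le\varepsilon$ once $b-a>\tau$.

*Step 3. The homeomorphism.* For $u\in M_1\cup M_2$ with $\|u\|<r/\kappa$, define
$$a_i(u)=\inf\{e^s\mid\phi_s(u)\text{ is defined and belongs to }M_i\},\qquad i=1,2.$$
These numbers are finite by (∗). By (13) and closedness, $u\in M_i$ if and only if $a_i(u)\le1$.

If one of the two numbers vanishes, the trajectory exists for all negative times and lies in a compact subset of $M_1\cup M_2$. By (∗), it then lies entirely in $M_1\cap M_2$. Hence
$$a_1(u)=0\iff a_2(u)=0.\tag{14}$$

The functions $a_i$ are continuous. If $e^s>a_i(u)$, then $\phi_s(u)\in\operatorname{int}_MM_i$, which gives upper semicontinuity. If $a_i(u)>0$, the compactness established in Step 2 shows that the trajectory extends to times $s$ slightly below $\ln a_i(u)$. At such times it lies in the open set $M\setminus M_i$. With (13), this gives lower semicontinuity.

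For $\{i,j\}=\{1,2\}$ and $u\in M_i$ with $\|u\|<r/\kappa$, set
$$\Phi_{ij}(u)=\phi_\sigma(u),\qquad e^\sigma=1-a_i(u)+a_j(u).$$
The last quantity is positive by (14), and it is at least $a_j(u)$. So $\Phi_{ij}$ is well defined and continuous, takes values in $M_j$, and changes norms by a factor of at most $\kappa$.

If $\|u\|<r/\kappa^2$, then $a_k(\phi_\sigma(u))=e^{-\sigma}a_k(u)$ for $k=1,2$, whence
$$1-a_j(\phi_\sigma(u))+a_i(\phi_\sigma(u))=e^{-\sigma}.$$
Thus $\Phi_{ji}(\Phi_{ij}(u))=u$. The map $\Phi=\Phi_{12}\circ\Theta^{-1}$, extended by $\Phi(0)=0$ and restricted to a small neighborhood of $0$, has the required properties. □

**Corollary 1** *If two constraint systems are 2-regular at $0$ and have the same $A$, $B$ and $R$, then their feasible sets have homeomorphic neighborhoods of $0$, with $0$ corresponding to $0$.*

For $Q=\{0\}$, we have $H^\varepsilon=H_2$ for every $\varepsilon$, and Theorem 1 becomes the topological form of the results in [4, 10, 13]. Under Robinson's CQ, $K=Y$, and $B$ drops out of the model.

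## 5 Comparison with the contingent cone

In general, $H_2$ cannot serve as the model in Theorem 1, since it may even have the wrong dimension (Example 1). It does have the right homotopy type.

**Theorem 2** *Let $F$ be 2-regular at $0$ with respect to $Q$. Then $H^0\setminus\{0\}$ is a strong deformation retract of $H_2\setminus\{0\}$, and also of $H^\varepsilon\setminus\{0\}$ for all small $\varepsilon>0$.*

*Proof* By (5), Lemma 2 and a partition of unity, for each $e\in X$ there is a smooth map $\eta_e:\Omega\cap S\to\operatorname{ri}C$ such that $B[h,\eta_e(h)-e]\in\operatorname{ri}K$.

Let $\mathcal E$ consist of the vectors of an orthonormal basis of $X$ and their negatives, and let $\Pi_C$ be the metric projection onto $C$. On $\Omega\setminus\{0\}$, define the locally Lipschitz field
$$U(u)=\sum_{e\in\mathcal E}\max\{\langle u-\Pi_Cu,e\rangle,0\}\,\bigl(\eta_e(u/\|u\|)-e\bigr).$$
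It vanishes on $C$ and satisfies $u+U(u)\in C$. For $u\notin C$, it satisfies $B[u,U(u)]\in\operatorname{ri}K$. By compactness of $(H_2\cup H^{\varepsilon_0})\cap S$, there is $c>0$ such that $\|U(u)\|\le c\,d(u)$ on $(H_2\cup H^{\varepsilon_0})\setminus\{0\}$.

Integrating along a trajectory starting at $u_0$, we obtain for $s\ge0$
$$u(s)-e^{-s}u_0\in C,\qquad B[u(s),u(s)]-B[u_0,u_0]\in K.\tag{15}$$
In particular, $d(u(s))\le e^{-s}d(u_0)$.

Let $H$ be either $H_2$, or $H^\varepsilon$ with $0<\varepsilon\le\varepsilon_0$ and $c\varepsilon<1$. Trajectories starting in $H\setminus\{0\}$ remain in $H$. For $H_2$, this follows from (15) and Lemma 1(a),(b). For $H^\varepsilon$, relations (15) preserve the conditions $Au\in E$ and $B[u,u]\in K$. At points of $H^\varepsilon$ where $\rho=d(u)/\|u\|$ equals $\varepsilon$, the derivative of $\rho$ is at most $-\varepsilon+c\varepsilon^2<0$.

Consequently,
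$$\|\dot u(s)\|\le ce^{-s}d(u_0),\tag{16}$$
so $u(s)$ has a limit in $H$ at the right end of its maximal interval.

This limit is nonzero. If $u_0\in C$, the trajectory is constant. If $H=H^\varepsilon$, its length is at most $c\varepsilon\|u_0\|<\|u_0\|$. If $u_0\in H_2\setminus C$, then $K$ is not a subspace, by Lemma 1(c). In that case $\langle l,B[u(s),u(s)]\rangle$ is nonnegative, nondecreasing, and has a positive derivative at $s=0$.

The limit therefore lies in the domain of $U$, so the trajectory exists for all $s\ge0$. Since $d(u(s))\to0$, the limit belongs to $H^0\setminus\{0\}$. By (16), the convergence is locally uniform in $u_0$. The flow, extended to $s\in[0,\infty]$, is the required retraction. □

Theorems 1 and 2 together give the following statement.

**Corollary 2** *Let $F$ be 2-regular at $0$ with respect to $Q$. Then $0$ has arbitrarily small neighborhoods $N$ in $D$ such that $N\setminus\{0\}$, $H_2\setminus\{0\}$ and $H^0\setminus\{0\}$ are homotopy equivalent. In particular, $0$ is isolated in $D$ if and only if $H^0=\{0\}$.*

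Thus, under 2-regularity, a nonzero tangent direction exists only if there is one in $C$, where no information on curvature is needed to detect it.

## 6 Necessity of 2-regularity

Call a pair $(\tilde F,\tilde Q)$ *admissible* if:

- $\tilde F$ is $C^1$ near $0$ and satisfies (1) with the same $A$ and $B$;
- $\tilde Q\subset Q$ is closed and convex, $0\in\tilde Q$, and $\operatorname{cone}\tilde Q=R$.

Write $\tilde D=\tilde F^{-1}(\tilde Q)$.

**Theorem 3** *The following assertions are equivalent.*

(a) *$F$ is 2-regular at $0$ with respect to $Q$.*

(b) *For every admissible pair and all small $\varepsilon>0$, some neighborhood of $0$ in $\tilde D$ is homeomorphic to a neighborhood of $0$ in $H^\varepsilon$, with $0$ corresponding to $0$.*

(c) *For every admissible pair, $0$ has a connected neighborhood in $\tilde D$.*

*Proof* Passing to an admissible pair leaves (2) and $H^\varepsilon$ unchanged, and can only decrease $H_2$. So (a) implies (b) by Theorem 1. Clearly, (b) implies (c).

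Suppose that (2) fails at some $h\in H_2\cap S$. We construct an admissible pair violating (c). By separation, there is a unit vector $\lambda$ such that
$$\lambda\in R^\circ,\qquad A^*\lambda=0,\qquad\eta:=-B[h]^*\lambda\in(A^{-1}(R))^\circ.$$
Since $B[h,h]\in K$, we have $\langle\lambda,B[h,h]\rangle\le0$.

*Step 1. Exhausting $R$ by closed cones.* Let $R_0=R\cap(-R)$ and
$$\Gamma_j=\{y\in R_0^\perp\mid\|y\|=1,\ y/j\in Q\},\qquad j\ge1.$$
These sets are compact. Since $R\cap R_0^\perp$ contains no line through $0$, their convex hulls do not contain $0$. Hence the convex cones $R_j=R_0+\operatorname{cone}\operatorname{conv}\Gamma_j$ are closed (with $\operatorname{cone}\emptyset=\{0\}$). They increase, and their union is $R$. By the polarity formula for inverse images of closed convex cones [12, Corollary 16.3.2],
$$\eta\in(A^{-1}(R_j))^\circ=\operatorname{cl}A^*(R_j^\circ)\quad\forall\,j.\tag{17}$$

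*Step 2. The set $\tilde Q$.* Put $\delta_k=2^{-k-2}$ for $k\ge1$. We choose $t_k>0$, $x_k\in X$, $y_k\in Q$, $\nu_k\in Y$ and $\beta_k>0$ by induction.

At stage $k$, take $j\ge k$ such that $y_1,\dots,y_{k-1}\in R_j$. By (17), there is $\mu\in R_j^\circ$ with $\|A^*\mu-\eta\|<\delta_k^2$. By (1) and (3), there is a sequence of triples $(t,x,y)$ with $t\downarrow0$, $x/t\to h$, $y\in Q$ and $y-F(x)=o(t^2)$. Along it, $\nu=\lambda+t\mu\in R_j^\circ$ satisfies
$$t^{-1}F'(x)^*\nu\to A^*\mu-\eta,$$
$$t^{-2}\langle\nu,y\rangle\to-\tfrac12\langle\lambda,B[h,h]\rangle+\langle A^*\mu-\eta,h\rangle>-\delta_k^2.$$
Take $(t_k,x_k,y_k,\nu_k)$ so far along this sequence that
$$\|x_k-t_kh\|\le\delta_kt_k,\qquad\|y_k-F(x_k)\|\le\delta_k^2t_k^2,\qquad\|\nu_k-\lambda\|\le\tfrac12,$$
$$\|F'(x_k)^*\nu_k\|\le\delta_k^2t_k,\qquad\beta_k:=\langle\nu_k,y_k\rangle+\delta_k^2t_k^2>0,$$
$$\|F'(x)-A-B[x]\|\le\delta_kt_k\quad\text{for }\|x\|\le2t_k.$$
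For $k>1$, require also that $t_k\le t_{k-1}/4$ and $\langle\nu_i,y_k\rangle\le\beta_i$ for all $i<k$. This is possible because $\beta_i>0$. With $b=2\|B\|+4$, these inequalities imply
$$\|F'(x)^*\nu_k\|\le b\,\delta_kt_k\quad\text{for }\|x-x_k\|\le\delta_kt_k.\tag{18}$$

Define
$$\tilde Q=\{y\in Q\mid\langle\nu_k,y\rangle\le\beta_k\ \ \forall\,k\}.$$
Each $y_k$ belongs to $\tilde Q$, since $\langle\nu_i,y_k\rangle\le0$ for $i>k$. For each $y\in R$, we have $\langle\nu_k,y\rangle\le0$ for all but finitely many $k$. As all $\beta_k$ are positive, a small positive multiple of $y$ lies in $\tilde Q$. Thus $\operatorname{cone}\tilde Q=R$.

*Step 3. The mapping $\tilde F$.* Take smooth functions $\chi_0,\chi_1$ on $X$, supported in the ball of radius $2$, such that $\chi_0=1$ on the unit ball, $\chi_1(0)=0$, and $\chi_1=1$ on $S$. With $\zeta_k=(x-x_k)/(\delta_kt_k)$, set
$$\tilde F(x)=F(x)+\sum_k\Bigl(\chi_0(\zeta_k)(y_k-F(x_k))+(2b+4)\delta_k^2t_k^2\,\chi_1(\zeta_k)\lambda\Bigr).$$
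The $k$th term is supported where $5t_k/8\le\|x\|\le11t_k/8$, so the supports are disjoint. This term is $O(\delta_k^2t_k^2)$, and its derivative is $O(\delta_kt_k)$. Hence $(\tilde F,\tilde Q)$ is admissible.

We have $\tilde F(x_k)=y_k\in\tilde Q$. On the sphere $\|x-x_k\|=\delta_kt_k$, relation (18) and the inequality $\langle\nu_k,\lambda\rangle\ge1/2$ give
$$\langle\nu_k,\tilde F(x)\rangle\ge\langle\nu_k,y_k\rangle-b\,\delta_k^2t_k^2+(b+2)\delta_k^2t_k^2>\beta_k.$$
This sphere therefore misses $\tilde D$, and it separates $x_k\in\tilde D$ from $0$. Since $x_k\to0$, assertion (c) fails. □

The perturbation just constructed has a Lipschitz derivative, but it is not $C^2$ at $0$. We make no claim about the implication (c)⇒(a) for smoother classes of perturbations.

## 7 Illustrative examples

In the first two examples, $Q=\{y\in\mathbf R^2\mid y_2\ge\varphi(y_1)\}$, where $\varphi$ is even, convex, positive outside $0$, and satisfies $\varphi(0)=\varphi'(0)=0$. All these sets have the same radial cone $R=\{y_2>0\}\cup\{0\}$.

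*Example 1* Let $X=\mathbf R^2$ and $F(x)=(x_1,x_2^2)$. Then
$$C=H^0=\{h_1=0\},\qquad\Omega=\{h_2\ne0\},\qquad H^\varepsilon=\{|h_1|\le\varepsilon\|h\|\}.$$

For $\varphi(t)=\alpha t^2$ with $\alpha>0$, the mapping is 2-regular, and $D=H_2=\{\alpha h_1^2\le h_2^2\}$. The curvature changes only the opening of the two sectors.

For $\varphi(t)=|t|^{3/2}$, the mapping is still 2-regular. Now $H_2=H^0$ is a line, while $D$ consists of two solid cusps. So $H^\varepsilon$ cannot be replaced by $H_2$ or $H^0$ in Theorem 1. The part of $D$ within distance $t$ of $0$ has area $o(t^2)$, so $\Phi$ cannot be chosen bi-Lipschitz.

For $\varphi(t)=t^4$, we get $H_2=\mathbf R^2$, and the conclusion of Theorem 2 fails, although (2) holds on $H^0\setminus\{0\}$.

The next example separates our conclusions from the metric consequences of 2-regularity.

*Example 2* Let $X=\mathbf R$, $F(x)=(x,x^2)$, and
$$\varphi(t)=t^2\bigl(1+\tfrac1{10}\sin\ln|t|\bigr).$$
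This $C^1$ function is convex, because $\varphi''(t)=2+\frac1{10}(\sin\ln|t|+3\cos\ln|t|)>0$ for $t\ne0$. Here
$$D=\{0\}\cup\{x\ne0\mid\sin\ln|x|\le0\},\qquad T_D(0)=H_2=\mathbf R.$$
Put $s(x)=\max\{\sin\ln|x|,0\}$. Near $0$, the distance from $F(x)$ to $Q$ is comparable to $x^2s(x)$, while $\operatorname{dist}(x,D)=O(|x|s(x))$. Hence the estimate of [1, Lemma 3],
$$\operatorname{dist}(x,D)\le c\,\operatorname{dist}(F(x),Q)/|x|,$$
holds for all small $x\ne0$. Nevertheless, infinitely many components of $D$ accumulate at $0$. The mapping is not 2-regular, since $C=\{0\}$.

With the same $F$ and $\varphi(t)=\alpha t^2$, the estimate again holds. But $D=\mathbf R$ for $0<\alpha<1$, and $D=\{0\}$ for $\alpha>1$. So under the estimate alone, curvature can change the topology even for polynomial data.

The last example concerns a semidefinite constraint.

*Example 3* Let $\mathcal P$ be an injective linear matrix-valued map, and let $q$ be a homogeneous quadratic map with symmetric matrix values. Consider the constraint
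$$\begin{pmatrix}I&\mathcal P(x)\\ \mathcal P(x)^{\mathsf T}&q(x,z)\end{pmatrix}+\omega(x,z)\succeq0,$$
where $\omega$ is symmetric-valued, of class $C^2$, and vanishes at $0$ together with its first two derivatives. The cone $K$ consists of the matrices whose lower right block is positive semidefinite. Taking Schur complements gives
$$C=\{x=0\},\qquad H_2=\{(x,z)\mid q(x,z)\succeq\mathcal P(x)^{\mathsf T}\mathcal P(x)\}.$$
Here 2-regularity means that the range of $\partial q/\partial z$ contains a positive definite matrix at each nonzero point of $H_2$. Under this assumption, Corollary 2 gives arbitrarily small punctured neighborhoods of $0$ in the feasible set with the homotopy type of
$$\{z\ne0\mid q(0,z)\succeq0\}.$$
The term $\mathcal P(x)^{\mathsf T}\mathcal P(x)$, which carries the curvature of the semidefinite cone, does not appear.
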